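# Gradient Tracking with Arbitrarily Many Local Steps on Quadratic Costs: Tight Rates and an Asymmetry Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— The local stochastic gradient tracking (LSGT) algorithm of Ge and Chang takes $E$ local steps per communication round and allows a non-symmetric doubly stochastic mixing matrix $W$. Its known guarantees shrink the stepsize as $E$ grows, whereas its experiments keep the stepsize fixed. This paper asks which networks permit one stepsize for all $E$. We answer for heterogeneous strongly convex quadratic costs, with curvatures in $[\mu,L]$ and stepsizes below $1/L$. Such a stepsize exists for every condition number $\kappa=L/\mu$ if and only if $W$ is symmetric. For general $W$ we find an exact threshold on $\kappa$. Below it, every instance converges for all large $E$; above it, some instance diverges for all large $E$. For lazy $W$, an explicit asymmetry parameter $\alpha$ decides the question up to constants: one stepsize works for every $E$ if $\kappa\alpha^2\le1/400$, and none does if $\kappa>\max\{1,6/\alpha^2\}$. For symmetric lazy $W$ and stepsizes up to $1/(4L)$, we also determine the worst-case asymptotic time constant for every $E$, up to absolute constants. It first falls and then grows exponentially with $E$.**

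## I. INTRODUCTION

Many tasks in learning, signal processing and control ask a network of $N$ agents to solve

$$\min_{y\in\mathbb R^p}F(y)\triangleq\frac1N\sum_{n=1}^N f_n(y),\tag{1}$$

where only agent $n$ knows $f_n$. Gradient tracking (GT) [3], [4] copes with differences among the $f_n$ by maintaining a local estimate of $\nabla F$ at each agent. To save communication, several variants take $E$ local steps between exchanges [1], [2], [5]–[8]. One of them is the LSGT algorithm of Ge and Chang [1], who emphasize that it does not need a symmetric mixing matrix.

The guarantees for these methods use a stepsize $\gamma$ of order at most $1/E$. Wu and Wang [9] showed that this scaling is necessary for a close relative of LSGT, even with two agents, exact averaging and convex quadratic costs. Wang and Wang [10] studied another relative by numerical performance estimation and observed an optimal stepsize of order $1/E$. Tian, Chai and Xu [11] derived worst-case rates for GT without local steps. Scaffnew [12] allows $\gamma=1/L$, but it uses a different correction and random communication times.

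The experiments in [1] suggest a question that these results leave open. There, $\gamma$ is fixed and $E$ takes the values $1,5,10,50$. On non-IID data, reaching 95% accuracy takes $378$, $91$, $65$ and $191$ rounds, respectively. Is the final increase the onset of divergence? More generally, *on which networks can LSGT take arbitrarily many local steps with a fixed stepsize?*

We answer this question for strongly convex quadratic costs, whose Hessians need not be similar or commute, and for $\gamma<1/L$.

- If $W$ is symmetric, a stepsize independent of $E$ exists for every $\kappa$. No other mixing matrix has this property (Theorem 3).
- Every $W$ has a critical condition number $\kappa^\star(W)$ that exactly separates convergence from worst-case divergence at large $E$ (Theorem 2).
- If $W$ is lazy and nearly symmetric and $\gamma\le1/(4L)$, we obtain an asymptotic rate for every $E$. For symmetric $W$ it is tight up to absolute constants, and excess local steps make the algorithm stall (Theorem 1).

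To our knowledge, these are the first convergence guarantees for LSGT with a stepsize independent of $E$. Table I compares them with earlier results, whose sufficient conditions cover larger classes of costs.

**TABLE I: Stepsizes for GT with $E$ local steps**

| Result | Costs | $W$ | Stepsize |
|---|---|---|---|
| LSGT [1], [2] | non-convex | doubly stochastic | $O(1/E)$ suffices |
| Periodical GT [6] | non-convex | symmetric | $O(1/E)$ suffices |
| Local DGT [8] | strongly convex | doubly stochastic | $O(1/E)$ suffices |
| Variant in [9] | convex quadratic | exact averaging | $O(1/E)$ is necessary |
| LSGT, Theorem 3 | s.c. quadratic | symmetric, lazy | $\gamma<1/L$ suffices |
| LSGT, Theorem 1 | s.c. quadratic | lazy, $\kappa\alpha^2\le1/400$ | $\gamma\le1/(4L)$ suffices |
| LSGT, Theorem 2 | s.c. quadratic | $\kappa^\star(W)<\kappa$ | no $\gamma<1/L$ works for all $E$ |

Here "s.c." means strongly convex.

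**Notation:** Local vectors are stacked as $x=(x_1;\dots;x_N)$, and an $N\times N$ matrix acts on them through its Kronecker product with $I_p$. A stacked vector is *consensual* if its blocks are equal and *zero-sum* if they add to zero. We write $\langle a,b\rangle=a^*b$ and $\|a\|_M^2=a^*Ma$. Matrix norms are spectral norms. A scalar added to a matrix stands for that multiple of $I$.

## II. PROBLEM SETTING

We use the network assumption of [1], in the form stated in [2].

**Assumption 1** *$N\ge2$, the matrix $W$ is nonnegative and doubly stochastic, and $\lambda_w\triangleq\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$.*

Define

$$P=I-W,\qquad P_s=\tfrac12(P+P^\top),\qquad P_a=\tfrac12(P-P^\top).$$

The kernels of $P$, $P^\top$ and $P_s$ are spanned by $\mathbf 1$. Moreover, zero is a simple eigenvalue of $P$, and $P_{nn}>0$ for all $n$. The *gap* $\delta\ge1-\lambda_w$ is the smallest nonzero eigenvalue of $P_s$. The *asymmetry* is

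$$\alpha\triangleq\max_{\phi\notin\operatorname{span}\{\mathbf 1\}}\frac{\|P_a\phi\|}{\|P_s\phi\|}.\tag{2}$$

Thus $\alpha=0$ exactly when $W$ is symmetric, and $\|P_ax\|\le\alpha\|P_sx\|$ for all complex stacked vectors $x$.

We call $W$ *lazy* if $\|2W-I\|\le1$. By the parallelogram law, this is equivalent to

$$\|Wx\|^2+\|Px\|^2\le\|x\|^2\quad\text{for all }x.\tag{3}$$

It holds if all $W_{nn}\ge1/2$, or if $W$ is symmetric positive semidefinite. Laziness is assumed only where stated.

**Assumption 2** *$f_n(y)=\frac12y^\top H_ny+\ell_n^\top y$, where $H_n$ is symmetric and $0\prec\mu I\preceq H_n\preceq LI$. We put $\kappa=L/\mu$.*

**Assumption 3** *The stepsize satisfies $0<\gamma<1/L$.*

Assumptions 1–3 are in force in all results below.

## III. THE LSGT ALGORITHM

We first use exact gradients and treat noise in Remark 1.

> **Algorithm 1** (LSGT [1], in stacked form)
>
> Start from a consensual $y^0$, and set $v^0=g^0$, the stacked gradient at $y^0$. In round $r=0,1,\dots$:
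>
> 1. Set $y^{r,0}=Wy^r$, $v^{r,0}=Wv^r$ and $g^{r,0}=g^r$.
> 2. For $q=1,\dots,E$, set $y^{r,q}=y^{r,q-1}-\gamma v^{r,q-1}$, evaluate the stacked gradient $g^{r,q}$ at $y^{r,q}$, and set $v^{r,q}=v^{r,q-1}+g^{r,q}-g^{r,q-1}$.
> 3. Set $(y^{r+1},v^{r+1},g^{r+1})=(y^{r,E},v^{r,E},g^{r,E})$.

As Liu et al. [6] do for periodical GT, we view a round as gradient descent with a fixed correction. Let $y^\star$ solve (1), and let $g^\star$ stack the vectors $\nabla f_n(y^\star)$. Define

$$x^r=y^r-\gamma v^r-\mathbf 1\otimes y^\star,\qquad c^r=Wv^r-g^r+g^\star,$$

$$H=\operatorname{diag}(H_1,\dots,H_N),\qquad B=I-\gamma H,\qquad S=\gamma\sum_{q=0}^{E-1}B^q .$$

Then $y^{r,1}-\mathbf 1\otimes y^\star=Wx^r$, and for $q\ge1$,

$$v^{r,q}=c^r+H(y^{r,q}-\mathbf 1\otimes y^\star)=B^{q-1}(HWx^r+c^r).$$

Consequently,

$$\begin{aligned}x^{r+1}&=Wx^r-S(HWx^r+c^r),\\ c^{r+1}&=c^r-PB^{E-1}(HWx^r+c^r).\end{aligned}\tag{4}$$

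The vector $c^0=g^\star-Pg^0$ is zero-sum, and (4) preserves this property. Let $A_E$ be the linear map (4) on the space of pairs $(x,c)$ with $c$ zero-sum, and let $\rho_E$ be its spectral radius. If $\rho_E<1$, all agents converge linearly to $y^\star$, and we call $1/(1-\rho_E)$ the *time constant*. If $\rho_E>1$, almost every state diverges. All rates in this paper are asymptotic in this sense.

**Remark 1** *(Noise and non-quadratic costs)* Suppose that the gradients are unbiased with bounded variance, as in [1]. Then (4) acquires an additive zero-mean term with bounded second moment. The mean state obeys (4) exactly, and the state stays bounded in mean square if $\rho_E<1$. For $C^2$ costs and exact gradients, $A_E$ with $H_n=\nabla^2f_n(y^\star)$ is the Jacobian of a round at the solution. In that case $\rho_E<1$ gives local linear convergence, and $\rho_E>1$ gives instability.

**Remark 2** *(Comparison with [8], [9])* Those schemes evaluate a gradient at the mixed point before they mix the tracker. LSGT mixes a tracker built from the last local gradient. This produces the factor $B^{E-1}$ in (4), which damps the correction update as $E$ grows. Theorem 3 shows that the lower bound of [9] does not extend to LSGT.

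## IV. CONVERGENCE ANALYSIS

The proofs are in the Appendix. Their starting point is the classical device of testing a quadratic eigenvalue problem against its own eigenvector [14]. Define

$$\Lambda\triangleq\gamma L\sum_{j=0}^{E-1}(1-\gamma L)^{-j},\qquad R\triangleq\frac1{\gamma E\mu}+\frac{\Lambda}{\delta^2}.\tag{5}$$

**Theorem 1** *Let $W$ be lazy, $\kappa\alpha^2\le1/400$ and $\gamma\le1/(4L)$. Then, for every $E\ge1$,*

$$\rho_E\le1-\frac1{50R}.$$

*If $W$ is also symmetric, the instance $H_n=\operatorname{diag}(\mu,L)$ has $\rho_E\ge1-3/R$ for every $E\ge1$.*

Thus, on every symmetric lazy network, the worst-case time constant lies between $R/3$ and $50R$. The first term of $R$ is the linear speedup from local steps. The second grows exponentially once $\gamma EL$ exceeds one. Balancing them gives the following.

**Corollary 1** *Let $W$ be symmetric and lazy. The infimum of the worst-case time constant over $\gamma\le1/(4L)$ and $E\ge1$ is*

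$$\Theta\!\left(\frac{\kappa}{\ln(1+\delta\sqrt\kappa)}\right),$$

*with absolute constants. The upper bound also holds for every lazy $W$ with $\kappa\alpha^2\le1/400$.*

For comparison, when the Hessians differ by order $L$, the bound in [8] is $O(\kappa/(1-\lambda_w)^2)$ rounds per digit of accuracy. That bound concerns the variant in Remark 2 and covers non-quadratic costs.

We next show that a restriction of the form $\kappa\alpha^2\lesssim1$ is unavoidable. Let $\mathcal D_k$ consist of the real symmetric matrices $D=\operatorname{diag}(D_1,\dots,D_N)$, with any common block size, such that $I\preceq D\preceq kI$. Define

$$\kappa^\star(W)\triangleq\sup\{k\ge1:\ \phi^\top PDP\phi\ge0\ \text{ for all }D\in\mathcal D_k\text{ and all real }\phi\},\tag{6}$$

with $\kappa^\star(W)=1$ if the set is empty. Neither factor $P$ in (6) is transposed.

**Theorem 2** *Let $W$ be any matrix satisfying Assumption 1.*

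*(i) If $\kappa<\kappa^\star(W)$, then for every instance and every $\gamma<1/L$, we have $\rho_E<1$ for all sufficiently large $E$.*

*(ii) If $\kappa>\kappa^\star(W)$, there are a dimension $p$ and Hessians satisfying Assumption 2 such that, for every $\gamma<1/L$, we have $\rho_E>1$ for all sufficiently large $E$. If $W$ is also nonsingular, then for all sufficiently large $E$ and any consensual $y^0$, the iterates of Algorithm 1 are unbounded for almost every $(\ell_1,\dots,\ell_N)$.*

The asymmetry determines the threshold within a factor of six, and determines it exactly for normal matrices.

**Proposition 1** *With the convention $1/0=\infty$,*

$$\max\{1,\alpha^{-2}\}\le\kappa^\star(W)\le\max\{1,6\alpha^{-2}\}.$$

*If $W$ is normal, the first inequality is an equality, and $\alpha=\max|\operatorname{Im}\theta|/\operatorname{Re}\theta$ over the nonzero eigenvalues $\theta$ of $P$.*

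Finally, we characterize the networks that need no restriction on $\kappa$.

**Theorem 3** *A matrix $W$ admits, for every $\kappa$, a stepsize $\gamma<1/L$ with $\rho_E<1$ for all instances and all $E\ge1$ if and only if $W$ is symmetric. More precisely:*

*(i) If $W$ is symmetric, every $\gamma<(1-\lambda_w)^3/(18L)$ works. If it is also lazy, every $\gamma<1/L$ works.*

*(ii) If $W$ is not symmetric, the conclusion of Theorem 2(ii) holds with $p=2$ for all sufficiently large $\kappa$.*

**Remark 3** *(Impact of the stepsize)* The endpoint $\gamma=1/L$ must be excluded. With $H_n=LI$ and $E\ge2$ it gives $B=0$, so $c^r$ never changes.

**Remark 4** *(Impact of local steps on the tracking error)* In [1], tracking error is measured by the disagreement among the $v_n^r$. Fix $r\ge1$ and let $E\to\infty$. By (4), $v^r\to0$, while $y^r\to\mathbf 1\otimes y^\star-H^{-1}c^0$. The tracking error therefore vanishes although the agents generally remain at the wrong points. Each agent has solved its own corrected problem, so the trackers carry no signal with which to update the corrections. This is the source of the exponential term in (5).

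## V. EXAMPLES

Consider a ring of $N\ge3$ agents. Each gives weight $a>0$ to one neighbor, $b>0$ to the other, and $1-a-b>1/2$ to itself. The matrix $W$ is circulant, lazy and nonsingular. The eigenvalues of $P$ are

$$(a+b)(1-\cos\omega)+i(a-b)\sin\omega,\qquad\omega\in\tfrac{2\pi}{N}\mathbb Z .$$

Proposition 1 gives

$$\kappa^\star(W)=\max\Big\{1,\Big(\frac{a+b}{a-b}\Big)^2\tan^2\frac\pi N\Big\}.$$

**TABLE II: Critical condition numbers of rings**

| $(a,b)$ | $N=3$ | $N=4$ | $N=6$ | $N\ge16$ |
|---|---|---|---|---|
| $(0.20,0.20)$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $(0.24,0.16)$ | $75$ | $25$ | $25/3$ | $1$ |

With 20 agents, the network size used in [1], this modest imbalance admits a divergent instance at large $E$ for every $\kappa>1$. There is no conflict with the theorem of [1], whose stepsize decreases with $E$.

The experiments in [1] use symmetric max-degree weights. Their round counts first fall and then rise with $E$, as $R$ does. Stalling is therefore a possible explanation of those counts, although our theorems do not cover their neural network.

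## VI. CONCLUSION

On strongly convex quadratic costs with $\gamma<1/L$, symmetry of $W$ is exactly what allows LSGT to use one stepsize for all $E$ and all $\kappa$. Without symmetry, convergence at large $E$ is governed by the threshold $\kappa^\star(W)$. On symmetric lazy networks with $\gamma\le1/(4L)$, the time constant (5) describes both the benefit and the cost of local steps.

Two questions remain. For lazy non-symmetric $W$, we locate the threshold for convergence at *every* $E$ only within a constant factor. For non-quadratic costs, our conclusions are only local.

## APPENDIX

### A. Preliminary lemmas

Put $\tau=\gamma E$, $\Gamma=\gamma H$, $G=S^{-1}$ and $M=B^{E-1}G$. The matrices $B,S,G,M$ are positive definite functions of $H$, so they commute with one another.

**Lemma 1** *We have*

$$G-H=BM,\qquad \frac L\Lambda I\preceq M\preceq\frac1\tau I,\qquad \tau G\succeq I+\frac{E-1}2\Gamma .$$

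*Proof:* The first relation follows from $HS=I-B^E$, and the second from $M^{-1}=\gamma\sum_{j=0}^{E-1}B^{-j}$. For $b\in(0,1)$ and $0\le q\le E$, convexity in $q$ gives $b^q\le1-\frac qE(1-b^E)$. Averaging over $q=0,\dots,E-1$ yields $S/\tau\preceq I-\frac{E-1}{2E}HS$. Multiplying by $\tau G$ proves the third relation. ∎

**Lemma 2** *The number $1$ is not an eigenvalue of $A_E$. A number $z\notin\{0,1\}$ is an eigenvalue if and only if there are $x\ne0$ and $w$ with*

$$z(z-1)w=-M(z-1+P)x,\qquad Hx=\big((z-1)B+P\big)w.\tag{7}$$

*In that case,*

$$x^*Gx+\frac{\|Px\|_M^2}{z-1}-\frac{\langle(W-\Gamma)x,MWx\rangle}{z}=2x^*P_aw.\tag{8}$$

*Proof:* Put $v=M(W-z)x$. Since $G-H=BM$, the equation $A_E(x,c)=z(x,c)$ is equivalent to

$$c=Bv-zHx,\qquad (z-1)c=-Pv.$$

In particular, $x=0$ forces $c=0$. For $z\notin\{0,1\}$, eliminating $c$ and setting $w=v/(z(z-1))$ gives (7). Conversely, a solution of (7) gives an eigenvector, since $c=-Pv/(z-1)$ is zero-sum.

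If $z=1$, then $Pv=0$, so $P^\top v=0$ and $v^*M^{-1}v=-v^*Px=0$. Hence $v=0$, $x$ is consensual, and $c=-Hx$. Since $c$ is zero-sum and $\sum_nH_n\succ0$, we get $x=0$.

To prove (8), rewrite (7) as

$$w=-M\Big(\frac P{z-1}+\frac Wz\Big)x,\qquad Gx=\frac{BMWx}z+P^\top w+2P_aw .$$

Multiply the second equation by $x^*$, substitute the first into $x^*P^\top w$, and use $B-P=W-\Gamma$. ∎

**Lemma 3** *Let $W$ be lazy, and let (7) hold with $z\neq1$ and $|z|\ge1/2$. Put $\sigma=\max\{0,1-|z|\}$ and $u=Px/(z-1)$. Then*

$$\Big(\frac{E-1}{2E}+\frac{1-\gamma L}E\Big)x^*Hx\le2\alpha\|x\|\,\|P_sw\|+\sigma\Big(\|u\|_M^2+\frac2\tau\|x\|^2\Big).\tag{9}$$

*Proof:* We have

$$\operatorname{Re}\frac1{z-1}=-\frac12+\frac{|z|^2-1}{2|z-1|^2}\ge-\frac12-\frac\sigma{|z-1|^2}.$$

Since $\tau M\preceq I$, the second term of (8) has real part at least $-\|Px\|^2/(2\tau)-\sigma\|u\|_M^2$.

For the third term, expanding with $W=I-P$ gives

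$$\|(W-\Gamma)x\|^2=\|Wx\|^2+\|Px\|^2-\|(P-\Gamma)x\|^2-2x^*\Gamma Bx.$$

Together with (3), this yields

$$\begin{aligned}\tau|\langle(W-\Gamma)x,MWx\rangle|&\le\tfrac12\|(W-\Gamma)x\|^2+\tfrac12\|Wx\|^2\\&\le\|x\|^2-\tfrac12\|Px\|^2-x^*\Gamma Bx .\end{aligned}$$

The last expression is at most $\|x\|^2$, and $1/|z|\le1+2\sigma$. When we add the bounds, the terms in $\|Px\|^2$ cancel. The left side of (8) thus has real part at least

$$x^*\Big(G-\frac I\tau+\frac{HB}E\Big)x-\sigma\Big(\|u\|_M^2+\frac2\tau\|x\|^2\Big).$$

Lemma 1, the bound $B\succeq(1-\gamma L)I$ and (2) now give (9). ∎

### B. Proofs of Theorem 1 and Corollary 1

*Upper bound.* Since $\Lambda\ge\tau L\ge\tau\mu$, we have $R\ge2/\delta$. Suppose that an eigenvalue satisfies $|z|>1-1/(50R)$, and take $x,w$ from Lemma 2. In the notation of Lemma 3, $\sigma<1/(50R)\le\delta/100$.

We first bound $P_sw$. Let $m=\|(z-1+P_s)w\|$. By (3), every nonzero eigenvalue $\theta$ of $P_s$ lies in $[\delta,1]$, so

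$$|z-1+\theta|\ge|z|-(1-\theta)\ge0.99\,\theta .$$

Hence $\|P_sw\|\le1.02m$, and the triangle inequality gives $|z-1|\|w\|\le2.02m$. By (7),

$$(z-1+P_s)w=Hx+(z-1)\Gamma w-P_aw.$$

As $\|\Gamma\|\le1/4$ and $\alpha\le1/20$, we obtain $m\le\|Hx\|+0.556m$. Therefore

$$\|P_sw\|\le\tfrac52\|Hx\|.\tag{10}$$

Next, $\|x\|^2\le x^*Hx/\mu$ and $\|Hx\|^2\le Lx^*Hx$. The first term on the right of (9) is thus at most $5\alpha\sqrt\kappa\,x^*Hx\le\frac14x^*Hx$. The coefficient on the left of (9) is at least $1/2$, so

$$\tfrac14x^*Hx\le\sigma\Big(\|u\|_M^2+\frac2{\tau\mu}x^*Hx\Big).\tag{11}$$

In particular $\sigma>0$, that is, $|z|<1$.

It remains to bound $u$. By (7), $Mu=-zw-Mx$. The vector $u$ is zero-sum, and the zero-sum component of $w$ has norm at most $\|P_sw\|/\delta$. Hence

$$\|u\|_M^2\le\|u\|\,\|P_sw\|/\delta+\|u\|_M\|x\|_M.$$

Lemma 1 gives $\|u\|\le\sqrt{\Lambda/L}\,\|u\|_M$ and $\|x\|_M^2\le\|x\|^2/\tau$. With (10), we conclude that

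$$\|u\|_M^2\le\Big(\frac{25\Lambda}{2\delta^2}+\frac2{\tau\mu}\Big)x^*Hx .$$

Now (11) gives $1/4\le\frac{25}2\sigma R$, which contradicts $\sigma<1/(50R)$.

*Lower bound.* With identical Hessians, the recursion splits along the eigenvectors of $W$; this reduction is also used in [11]. A consensual $x$ of curvature $\mu$, with $c=0$, has eigenvalue $(1-\gamma\mu)^E$. So $1-\rho_E\le\tau\mu$.

Now take curvature $L$ and the eigenvalue $\lambda=1-\delta$ of $W$. With $\beta=1-\gamma L$, the corresponding block of $I-A_E$ is

$$\begin{bmatrix}1-\lambda\beta^E&(1-\beta^E)/L\\ \delta\lambda L\beta^{E-1}&\delta\beta^{E-1}\end{bmatrix}.$$

Its determinant is $\delta^2\beta^{E-1}$, and its trace is at least $1-\beta^E$. The reciprocals of its two eigenvalues therefore sum to at least $(1-\beta^E)/(\delta^2\beta^{E-1})=\Lambda/\delta^2$. Thus $1-\rho_E\le2\delta^2/\Lambda$. The two bounds together give $R(1-\rho_E)\le3$. ∎

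*Proof of Corollary 1:* Put $t=\gamma EL$ and $s=\delta\sqrt\kappa$, so that $R=\kappa(1/t+\Lambda/s^2)$. Every $t>0$ is attainable with $E=\lceil4t\rceil$. Since $\Lambda=\beta(\beta^{-E}-1)$ and $\beta\ge3/4$,

$$\tfrac34(e^t-1)\le\Lambda\le e^{4t/3}-1.$$

The choice $t=\frac34\ln(1+s)$ gives $\Lambda\le s$, and hence $R\le7\kappa/(3\ln(1+s))$.

Conversely, if $t\le2\ln(1+s)$, then $R\ge\kappa/(2\ln(1+s))$. Otherwise,

$$R\ge\tfrac34\kappa(1+2/s)\ge\frac{3\kappa}{4\ln(1+s)},$$

because $\ln(1+s)\ge s/(1+s)$. Theorem 1 completes the proof. ∎

### C. Proof of Theorem 2

**Lemma 4** *If $\kappa<\kappa^\star(W)$ and $D\in\mathcal D_\kappa$, there is $c_0>0$ such that $\operatorname{Re}(w^*PDPw)\ge c_0\|P_sw\|^2$ for all complex $w$.*

*Proof:* By separating real and imaginary parts, it suffices to treat a real vector $\phi$. Choose $k\in(\kappa,\kappa^\star(W))$. Rescale $D$ so that $(1+\eta)I\preceq D\preceq(k-\eta)I$ for some $\eta>0$.

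Fix an agent $n$ and a unit vector $e$ of the block size, and append one coordinate to every block. In the new coordinate, let $\phi$ equal $t$ at agent $n$ and zero elsewhere. Give each block of $D$ the new diagonal entry $1+\eta$. In block $n$ only, add the off-diagonal column $\eta e$ and its transpose. The enlarged matrix lies in $\mathcal D_k$, so (6) gives

$$\phi^\top PDP\phi+2t\eta P_{nn}\langle e,(P_s\phi)_n\rangle+t^2(1+\eta)(P^2)_{nn}\ge0$$

for all real $t$. The discriminant is nonpositive. Maximizing over $e$, we get

$$\eta^2P_{nn}^2\|(P_s\phi)_n\|^2\le(1+\eta)(P^2)_{nn}\,\phi^\top PDP\phi .$$

Divide by $P_{nn}^2>0$ and sum over $n$. ∎

*Part (i).* Fix the instance and $\gamma$. Suppose that $A_E$ has an eigenvalue with $|z|\ge1$ along a sequence $E\to\infty$. In (7) we have $w\neq0$, so we may normalize $\|w\|=1$. Eliminating $x$ gives

$$z(z-1)m=-w^*(z-1+P)H^{-1}\big((z-1)B+P\big)w,$$

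where $m=w^*M^{-1}w\ge\tau\to\infty$. Since $|z-1|\le2|z|$ and $|z|\ge1$, the right side is $-w^*PH^{-1}Pw+O(|z||z-1|)$, with a constant independent of $E$. Thus

$$z(1-z)\,m\,(1+o(1))=w^*PH^{-1}Pw.\tag{12}$$

The right side is bounded, so $z\to1$. It is nonzero for large $E$, because $z\ne1$.

The modulus of the right side is at most $(1+\alpha)^2\|P_sw\|^2/\mu$. By Lemma 4 with $D=LH^{-1}$, its real part is at least $c_0\|P_sw\|^2/L$. It therefore lies in a fixed sector about the positive real axis, of half-angle less than $\pi/2$. By (12), $1-z$ eventually lies in a slightly larger such sector. Since $1-z\to0$, this forces $|z|<1$, a contradiction.

*Part (ii).* Choose $k\in(\kappa^\star(W),\kappa)$. By (6), there are $D\in\mathcal D_k$, of some block size $p_0$, and a real $\phi$ with $\phi^\top PDP\phi<0$. We give each agent one extra direction of curvature $\mu$, and tilt it slightly according to $\phi_n$. In dimension $p=p_0+1$, let

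$$O_n=\exp\left(\varepsilon\begin{bmatrix}0&-\phi_n^\top\\ \phi_n&0\end{bmatrix}\right),\qquad H_n=O_n\begin{bmatrix}\mu&0\\0&LD_n^{-1}\end{bmatrix}O_n^\top .$$

The matrices $O_n$ are orthogonal. The eigenvalues of $LD_n^{-1}$ lie in $[L/k,L]\subset(\mu,L]$, so Assumption 2 holds.

Let $U$ be block diagonal with the first columns of the $O_n$ as blocks, and let $V$ be formed likewise from the remaining columns. Then $H^{-1}=UU^\top/\mu+VDV^\top/L$. Consider the $N\times N$ matrix

$$X=U^\top PH^{-1}PU=\frac1\mu(U^\top PU)^2+\frac1L(U^\top PV)D(V^\top PU).$$

Expanding $O_n^\top O_m$ in $\varepsilon$ shows that $U^\top PU=P+O(\varepsilon^2)$, and that block $(n,m)$ of $V^\top PU$ is $\varepsilon P_{nm}(\phi_m-\phi_n)+O(\varepsilon^2)$. The same expansion holds with $P^\top$ in place of $P$. Hence

$$V^\top PU\mathbf 1=\varepsilon P\phi+O(\varepsilon^2),\qquad V^\top P^\top U\mathbf 1=\varepsilon P^\top\phi+O(\varepsilon^2),$$

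and consequently

$$X=\frac{P^2}\mu+O(\varepsilon^2),\qquad \mathbf 1^\top X\mathbf 1=\frac{\varepsilon^2}L\phi^\top PDP\phi+O(\varepsilon^3).$$

Zero is a simple eigenvalue of $P^2$, with left and right eigenvector $\mathbf 1$. By first-order perturbation of a simple eigenvalue, $X$ has a simple real eigenvalue

$$-t_0=\frac{\varepsilon^2}{NL}\phi^\top PDP\phi+O(\varepsilon^3).$$

Fix $\varepsilon>0$ so small that $t_0>0$. This fixes the Hessians, independently of $\gamma$ and $E$.

Now fix $\gamma<1/L$, and let $m_E$ be the eigenvalue of $M$ at curvature $\mu$. As $E\to\infty$, we have $m_E\to0$ and $M/m_E\to UU^\top$, because all other curvatures exceed $\mu$. By (7), a real $z>1$ is an eigenvalue of $A_E$ exactly when

$$Q(z)=z(z-1)H+\big((z-1)B+P\big)M(z-1+P)$$

is singular. For fixed $t>0$,

$$\det\frac{Q(1+tm_E)}{m_E}\longrightarrow\det(tH+PUU^\top P)=\det(tH)\det(I_N+X/t).$$

The limit changes sign at $t_0$. By the intermediate value theorem, for all large $E$ the map $A_E$ has a real eigenvalue $z_E>1$, with $z_E\to1$.

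Finally, suppose that $W$ is nonsingular. Let $(\psi_E,\chi_E)$ be a real unit left eigenvector for $z_E$, with $\chi_E$ zero-sum. Since $A_E(x,0)\to0$ for every $x$, we have $\psi_E\to0$ and $\|\chi_E\|\to1$.

Adding a zero-sum vector $\ell$ to the linear terms leaves $y^\star$ unchanged and shifts $(x^0,c^0)$ by $(-\gamma\ell,W\ell)$. For $\ell=W^{-1}\chi_E$, this shift has inner product $1+o(1)$ with the left eigenvector. So, for large $E$, the inner product of the initial state with that eigenvector is a nonconstant affine function of the linear terms. It is nonzero almost everywhere, and each round multiplies it by $z_E>1$. ∎

### D. Proof of Proposition 1

For real $\phi$ and $D\in\mathcal D_k$,

$$\phi^\top PDP\phi=\|P_s\phi\|_D^2-\|P_a\phi\|_D^2\ge(1-k\alpha^2)\|P_s\phi\|^2.\tag{13}$$

This proves the lower bound.

For the upper bound, let $\alpha>0$ be attained at $\phi^0\in\mathbb R^N$, and put $s=P_s\phi^0$ and $t=P_a\phi^0$. Use blocks of size $N+1$, with coordinate vectors $e_0,\dots,e_N$, and set

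$$\phi_n=\phi^0_ne_0+\frac{s_n}{P_{nn}}e_n,\qquad d_n=\frac{e_0-e_n}{\sqrt2},\qquad D_n=I+(k-1)d_nd_n^\top .$$

Then $\langle d_n,(P_s\phi)_n\rangle=0$ and $\langle d_n,(P_a\phi)_n\rangle=t_n/\sqrt2$.

The off-diagonal entries in column $n$ of $P_s$ are nonpositive and sum to $-P_{nn}$. That column therefore has squared norm at most $2P_{nn}^2$, which gives $\|P_s\phi\|^2\le3\|s\|^2$. The identity in (13) now yields

$$\phi^\top PDP\phi\le3\|s\|^2-\|t\|^2-\frac{k-1}2\|t\|^2=\Big(3-\frac{k+1}2\alpha^2\Big)\|s\|^2.$$

This is negative for $k\ge\max\{1,6\alpha^{-2}\}$.

If $W$ is normal, $P_s$ and $P_a$ share an orthonormal eigenbasis, which gives the formula for $\alpha$. Let $P\phi=\theta\phi$ attain the maximum, and identify $\mathbb C$ with $\mathbb R^2$. The vectors $(P_s\phi)_n=(\operatorname{Re}\theta)\phi_n$ and $(P_a\phi)_n=i(\operatorname{Im}\theta)\phi_n$ are perpendicular. Let $D_n$ have eigenvalue $1$ along $\phi_n$ and $k$ along $i\phi_n$, with $D_n=I$ if $\phi_n=0$. Then (13) holds with equality, so $\kappa^\star(W)=\max\{1,\alpha^{-2}\}$. ∎

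### E. Proof of Theorem 3

*Part (i), lazy case.* If $|z|\ge1$ and $\alpha=0$, the right side of (9) is zero and the left side is positive. Since $1$ is not an eigenvalue, $\rho_E<1$.

*Part (i), general case.* Let $\nu=1-\lambda_w$ and $\gamma L<\nu^3/18$. The matrices $(1-t)W+tI$, for $t\in[0,1/2]$, satisfy Assumption 1 and join $W$ to a lazy matrix. Their eigenvalues are at least $\nu-1$. By continuity of the spectral radius, it suffices to exclude eigenvalues of $A_E$ with $|z|=1$ whenever $W$ is symmetric and $I+W\succeq\nu I$.

Suppose that such an eigenvalue exists. Then $z\ne1$. Normalize $\|x\|=1$ in (7), and put $\hat M=\tau M\preceq I$. Equation (8) becomes

$$g+\frac l{z-1}-a\bar z=0,\tag{14}$$

where

$$g=\tau x^*Gx\ge1,\qquad l=\|Px\|_{\hat M}^2,\qquad h=\|Wx\|_{\hat M}^2\le1,$$

$$a=h-x^*\Gamma\hat MWx=h-x^*\Gamma\hat Mx+e,\qquad e=x^*\Gamma\hat MPx .$$

We first show that $z$ is close to $-1$. We have $I-W^2\succeq\nu P^2/2$. Also $\tau G-I+\Gamma\hat M\succeq\Gamma/2$, by Lemma 1 if $E\ge2$ and because $\hat M=\tau G=I$ if $E=1$. The real number $j=g-h+x^*\Gamma\hat Mx$ therefore satisfies

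$$j\ge\tfrac12\big(\nu\|Px\|^2+x^*\Gamma x\big)>0,\qquad |e|\le\sqrt{\gamma L\,x^*\Gamma x}\,\|Px\|\le j\sqrt{\gamma L/\nu}.$$

Multiplying (14) by $z-1$ and taking imaginary parts gives $j\operatorname{Im}z=\operatorname{Im}(e(1-\bar z))$. Since $|\operatorname{Im}z|=|z-1||z+1|/2$, we obtain $|z+1|^2\le4\gamma L/\nu$.

The real part of (14) is $g-l/2=\operatorname{Re}(a\bar z)$. As $|a-h|\le\gamma L$,

$$2g-l+2h\le h|z+1|^2+2\gamma L\le6\gamma L/\nu.\tag{15}$$

For a lower bound, put $Y=I-\hat M$, so that $0\preceq Y\preceq I$. The parallelogram law and $g\ge1$ give

$$2g-l+2h\ge\|(I+W)x\|_{\hat M}^2+2\|x\|_Y^2 .$$

Moreover,

$$\nu\le x^*(\hat M+Y)(I+W)x\le\|(I+W)x\|_{\hat M}+2\|x\|_Y.$$

By the Cauchy–Schwarz inequality, $2g-l+2h\ge\nu^2/3$. With (15), this gives $\gamma L\ge\nu^3/18$, a contradiction.

*Part (ii).* Choose $n$ such that row $n$ of $P$ differs from column $n$. They share the positive entry $P_{nn}$, so they are linearly independent. Hence some $\phi\in\mathbb R^N$ has $(P\phi)_n(P^\top\phi)_n<0$. Let $D$ be diagonal, with entry $k$ at $n$ and $1$ elsewhere. For large $k$ we have $\phi^\top PDP\phi<0$. For every $\kappa>k$, the construction in Appendix C then applies with $p_0=1$, that is, with $p=2$. ∎
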